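\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title[Dimension-Free Robustness for Tail Risk]{Safe and Rate-Preserving Distributional Robustness for Arbitrarily Many Independent Risk Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study upper bounds on the tail risk of a monotone loss of $d$ independent factors, given $n$ observations of each, at tail levels $\beta$ far below $1/n$. For large $d$, extrapolating the observed losses can be unsafe, and robustifying every factor can be vacuous. We propose an ambiguity set that stresses a few factors and keeps the others at their empirical laws. If the marginal tails are extrapolated conservatively, its worst case dominates the true risk at all levels, with a finite-sample guarantee that does not involve $d$. If the extrapolations are accurate on the logarithmic scale, so is the worst case, again for every $d$ and every monotone loss. With no tail assumption, the construction is optimal at every data-generating law, up to a factor $1+\varepsilon$ in the tail level and a polylogarithmic factor in the sample size. This yields an explicit formula, sharp up to logarithms, for the number of observations needed to certify that a given system fails with probability at most $\beta$.
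\end{abstract}
\maketitle

\section{Introduction}
A reported tail risk should be safe, meaning that it is not below the truth, and it should not be needlessly large. Meeting both demands is difficult when the tail level $\beta$ is so small that a sample of size $n$ contains no relevant loss. Distributionally Robust Optimization (DRO) seeks safety by reporting the worst case over an ambiguity set. Deo \cite{Deo} showed that Wasserstein balls and polynomial divergence balls inflate the risk to first order as $\beta\downarrow0$. Using Extreme Value Theory (EVT), he designed a set that preserves the true growth rate at the levels $\beta=n^{-q}$.

Two matters are left open by that work. First, its guarantee is a limit theorem which does not place the worst case above the truth, and coverage is assessed numerically. Second, a vector of risk factors $\xi\in\R^d$ is treated through the scalar loss $L(\xi)$, whose law is held fixed as $n$ grows. In the networks and insurance portfolios that motivate the theory, $d$ may be comparable to $n$ or much larger. The observed losses may then say nothing about the mechanism that operates at level $\beta$.

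This paper addresses both matters for independent factors. This is the usual model for the primitive inputs of reliability systems, insurance portfolios and stochastic simulations. Firms or policies may depend on one another in a complicated way through $L$, of which we require only monotonicity.

\subsection{Main Contributions}
We ask two questions.
\begin{itemize}
\item[(Q1)] \textbf{Design.} Can rate-preserving extrapolations of the individual factors be turned into a safe and rate-preserving bound for the system, however many factors there are?
\item[(Q2)] \textbf{Limits.} If no extrapolation is trusted, what is the least conservative safe bound, and how much data does a given system require?
\end{itemize}

\noindent\textbf{i) Safety in every dimension.} Our formulation, sparse-stress DRO, fixes the factors in a set $S$ at stressed values and draws the others independently from their empirical laws. It discounts the resulting failure probability by an extrapolated probability of the stress, and maximizes over all stresses. This produces a function $U$. If the extrapolations are conservative, then with probability $1-\alpha$,
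\[
\bar F(t):=Q(L>t)\le U(t)\qquad\text{for all }t .
\]
No parameter of this finite-sample guarantee depends on $d$ or $L$ (Theorem~\ref{thm:safe}).

\noindent\textbf{ii) Rate preservation in every dimension.} Suppose each marginal extrapolation may be off by a factor $n^\varepsilon$, and by a fraction $\varepsilon$ in its exponent. These errors do not accumulate over the factors: $U(t)\le C\bar F(t)^{1-7\varepsilon}$ for all $t$, with $C$ free of $d$ and $L$ (Theorem~\ref{thm:rate}). If the marginals satisfy the tail assumptions of \cite{Deo} uniformly, with unknown indices, and $d$ is polynomial in $n$, a plug-in version is safe and within a factor $n^{\zeta}$ of the truth down to level $n^{-q}$. Here $\zeta>0$ and $q$ are arbitrary (Theorem~\ref{thm:data}). The law of $L$ need not lie in any domain of attraction.

\noindent\textbf{iii) Optimality without tail assumptions.} With trivial extrapolations, $U$ is safe for every product law. At each such law it matches every safe procedure that has fewer observations by a polylogarithmic factor (Theorem~\ref{thm:opt}). If $\bar F(t)\le\beta/2$, the number of observations needed to certify $\bar F(t)\le\beta$ is, up to logarithmic factors,
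\[
\max_{S\ne\emptyset}\left(\frac{Q(L>t\text{ when the factors in }S\text{ are sent to }+\infty)}{\beta}\right)^{1/|S|}
\]
(Corollary~\ref{cor:n}). The formula identifies the systems for which EVT is indispensable.

\subsection{Related formulations and tools}
Pardhi and Deo \cite{PD} extend EVT-based DRO to linear portfolios with multivariate Pareto tails, and obtain asymptotic coverage under a second-order condition. De Valk \cite{dV} estimates probabilities of order $n^{-q}$ on the logarithmic scale under a large deviation principle. Both allow dependence and keep $d$ fixed (Table~\ref{tab}). Conservative estimation of a single tail index is studied in \cite{GPZ}. Huang, Lam and Liu \cite{HLL} ask how much input data a rare-event estimate needs, and analyze i.i.d.\ sums through truncation. Confidence bounds for systems of binary components go back to Buehler \cite{Bu}; see \cite{GPU}. The search for the least conservative safe bound follows \cite{VEK}, where optimality is asymptotic in $n$. We know of no earlier result giving i)--iii) for general monotone losses in unrestricted dimension.

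Several ideas are borrowed. Extrapolation from an upper order statistic is due to Weissman \cite{We}, and products of empirical marginals are studied in \cite{KCJ}. Our negative moment inequality tensorizes in the manner of reverse hypercontractivity \cite{Bo,MOS}. Bounding positive moments by restrictions of a function is the principle behind \cite{KV} and global hypercontractivity \cite{KLLM,KLM}. The counting step for Theorem~\ref{thm:rate} is inspired by the encoding arguments of \cite{ALWZ,FKNP}, and our lower bounds use contamination as in \cite{BS}. The inequalities we need are proved in full.

\begin{table}[ht]
\centering\small
\caption{Guarantees at levels $\beta\ll1/n$. Our finite-sample coverage requires safe weights in the sense of Definition~\ref{def:K}.}\label{tab}
\begin{tabular}{lcccc}
\toprule
&This paper&\cite{Deo}&\cite{PD}&\cite{dV}\\
\midrule
Dimension&arbitrary&fixed&fixed&fixed\\
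Coverage&finite-sample&--&asymptotic&--\\
Optimal bound without tail assumptions&yes&--&--&--\\
Dependent factors&no&yes&yes&yes\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Structure of Paper:} Section~\ref{sec:model} gives the model, and Section~\ref{sec:diag} shows why two natural formulations fail. Sections~\ref{sec:design} and \ref{sec:opt} answer (Q1) and (Q2). All proofs are in the appendices.

\noindent\textbf{Notation:} We write $Pf=\int f\,dP$, $[d]=\{1,\dots,d\}$ and $z_+=\max(z,0)$. For a product measure $P$ and $S\subseteq[d]$, $P_{-S}$ is the product of the marginals outside $S$. The symbol $\E$ denotes expectation over the data. The law $\mathrm{Par}(\gamma)$ has tail $x^{-\gamma}$ on $[1,\infty)$.

\section{Problem Setup and Modeling Assumptions}\label{sec:model}
\subsection{Problem Formulation}
The following is assumed throughout.
\begin{assumption}[\textbf{Independent factors, monotone loss}]
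The vector $\xi$ has an unknown law $Q=Q_1\otimes\dots\otimes Q_d$ on $\R^d$. The loss $L:\R^d\to\R$ is known, Borel, and nondecreasing in each coordinate. The observations $X_{ij}\sim Q_i$, $i\in[d]$, $j\in[n]$, are independent.
\end{assumption}
We call $(X_{ij})_{j\le n}$ the $i$th column. Let $\hat Q_i$ be its empirical law and $X_i^*$ its maximum, and put $\hat Q=\bigotimes_i\hat Q_i$. Write $f_t=\mathbf 1\{L>t\}$, $\bar F(t)=Qf_t$ and $\bar F_i(x)=Q_i(x,\infty)$.

For a loss $Z$ with law $P$ on $(-\infty,\infty]$, the Value-at-Risk (VaR) and the tail-weighted risk are
\begin{equation}\label{eq:rho}
v_{1-\beta}(P)=\inf\{t:P(Z>t)\le\beta\},\qquad \rho_{1-\beta}(P)=\int_0^1w(s)\,v_{1-\beta s}(P)\,ds ,
\end{equation}
where $w$ is a probability density on $(0,1)$. The choice $w\equiv1$ gives CVaR. When applied to $Q$, these symbols refer to the law of $L(\xi)$.

\subsection{Assumptions on Tail Extrapolation}
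An extrapolation of factor $i$ is described by a \emph{weight} $K_i:\R\to[0,1]$ with $K_i(y)=1$ for $y\le X_i^*$. It estimates the chance that a value beyond the sample maximum reaches $y$. The weights may depend on the data in any way.\footnote{We take them to be jointly Borel in the data and $y$. The suprema and events below are then universally measurable.}

\begin{definition}\label{def:K}
The weights are \emph{safe} if, for all $i$ and all $y>X_i^*$,
\[
K_i(y)\,Q_i(X_i^*,\infty)\ge Q_i[y,\infty).
\]
For $\varepsilon\in(0,1)$ and $\beta_*\in[0,1)$, they are \emph{$(\varepsilon,\beta_*)$-accurate} if, for all $i$ and all $y>X_i^*$,
\[
K_i(y)\le\max\Big\{\beta_*,\ n^{\varepsilon}\Big(\frac{Q_i[y,\infty)}{Q_i[X_i^*,\infty)}\Big)^{1-\varepsilon}\Big\}.
\]
\end{definition}
The weights $K_i\equiv1$ are always safe. If $\log\xi_i$ has hazard rate at least $\gamma$, then $K_i(y)=(y/X_i^*)^{-\gamma}$ for $y>X_i^*$ is safe. Accuracy asks only for the logarithmic precision that first-order EVT provides.

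\section{Limitations of Loss-Level and Factor-Wise DRO}\label{sec:diag}
One may extrapolate the observed losses $L(X_{1j},\dots,X_{dj})$, $j\le n$. Alternatively, one may surround each factor by its own ambiguity set. Both approaches fail when $d$ grows, even for exact Pareto factors.

\begin{proposition}\label{prop:fail}
\begin{enumerate}
\item[(i)] Let $d=n^4+1$ and $L=\max_i\xi_i$. Let $Q=\mathrm{Par}(4)^{\otimes d}$, and let $Q'$ have first marginal $\mathrm{Par}(2)$ instead. The laws of the $n$ observed losses under $Q$ and $Q'$ are at total variation distance $o(1)$. However, at $\beta=n^{-8}$ we have $v_{1-\beta}(Q)\sim n^3$ and $v_{1-\beta}(Q')\sim n^4$.
\item[(ii)] Let $d=n^2$, $L=\#\{i:\xi_i>2\}$ and $t=d/2+\sqrt{qd\log n}$, with $q>0$ fixed. Consider an ambiguity set $\{\bigotimes_iP_i:P_i\in\mathcal P_i\}$, where $\mathcal P_i$ is computed from column $i$. Suppose it contains the true law with probability at least $0.9$ whenever all marginals are Pareto. Under $Q=\mathrm{Par}(1)^{\otimes d}$ we have $\bar F(t)\le n^{-2q}$, while the worst-case value of $P(L>t)$ is $1-o(1)$ with probability at least $0.9-o(1)$.
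\end{enumerate}
\end{proposition}
By (i), no function of the observed losses has the correct logarithmic rate under both laws. In (ii), the small safety margins of the $d$ factors add up. A successful design must use the factor data and add a margin to only a few factors at a time.

\section{Design of Safe, Rate-Preserving DRO Formulations}\label{sec:design}
\subsection{Sparse-Stress Design}
Fix $\alpha\in(0,1)$ and an integer $k$ such that
\begin{equation}\label{eq:par}
k\ge2\log n,\qquad r:=\frac{n}{100k^2}\ge4,\qquad\text{and put}\quad\Gamma=\Big(\frac{ek}{\alpha}\Big)^{1/k}.
\end{equation}
These conditions force $k\ge25$. Define
\begin{equation}\label{eq:U}
\hat M(t)=\max_{S\subseteq[d]}\ \sup_{y\in\R^S}\ \Big(\prod_{i\in S}\frac{K_i(y_i)}{r}\Big)\,\hat Q_{-S}f_t(y,\cdot),
\qquad U(t)=\min\{1,\Gamma\hat M(t)^{1-3/k}\}.
\end{equation}
The ambiguity set $\mathcal P$ consists of the laws on $(-\infty,\infty]$ with $P(Z>t)\le U(t)$ for all $t$. A supremum of nonincreasing right-continuous functions is right-continuous, so $U$ is itself a tail function. Its law is the worst case for all the functionals \eqref{eq:rho} at once. We denote their worst-case values by $v_{1-\beta}(\mathcal P)$ and $\rho_{1-\beta}(\mathcal P)$.

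\begin{theorem}[\textbf{Dimension-free safety}]\label{thm:safe}
For every $d$, $Q$ and $L$, the following holds outside an event of probability at most $\alpha$. If the weights are safe, then
\[
\bar F(t)\le U(t)\qquad\text{for all }t\in\R,
\]
and hence $\rho_{1-\beta}(Q)\le\rho_{1-\beta}(\mathcal P)$ for all $\beta\in(0,1)$ and all $w$.
\end{theorem}

\begin{theorem}[\textbf{Dimension-free rate preservation}]\label{thm:rate}
For each $\varepsilon\in(0,1/8]$ there is an $n_0(\varepsilon)$ with the following property. Let $n\ge n_0(\varepsilon)$ and $r\ge n^{1-\varepsilon}$. For every $d$, $Q$ and $L$, outside an event of probability at most $\alpha$, if the weights are $(\varepsilon,\beta_*)$-accurate then
\[
U(t)\le\frac{3\Gamma}{\alpha\varepsilon}\,\max\{\bar F(t),\beta_*\}^{1-7\varepsilon}\qquad\text{for all }t\in\R .
\]
\end{theorem}

Each stressed factor costs at least a factor $r$ in \eqref{eq:U}. At level $n^{-q}$, at most about $q$ factors can therefore be stressed, and extrapolation error is paid about $q$ times rather than $d$ times. So few stresses suffice because the weights are anchored at the sample maxima. For instance, let $L$ be the maximum of $d$ identically distributed continuous factors. The largest of the $nd$ observations lies near the marginal level $1/(nd)$. Extrapolating from it overstates the tail of that one factor by about $d$, which accounts for all the others.

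To cover $N$ candidate decisions simultaneously, replace $\alpha$ by $\alpha/N$. This multiplies $\Gamma$ by only $N^{1/k}$.

\subsection{Data-Driven Implementation}
Let $\Lambda_i=-\log\bar F_i$. Each factor is declared either heavy-tailed, in which case $\Psi_i=1/\bar F_i$, or of Weibull type, in which case $\Psi_i=\Lambda_i$. The dimension, the marginals and the loss may all vary with $n$.

\begin{assumption}[\textbf{Uniform regular variation}]\label{as:rv}
The $Q_i$ are continuous laws on $(0,\infty)$ with unbounded support. There are indices $\gamma_i$ in a fixed interval $[\gamma_-,\gamma_+]\subset(0,\infty)$ with the following property. For each $\tau\in(0,1)$ there is a $c_\tau$, independent of $i$ and $n$, such that
\[
(1-\tau)(y/x)^{\gamma_i-\tau}\le\Psi_i(y)/\Psi_i(x)\le(1+\tau)(y/x)^{\gamma_i+\tau}\qquad\text{if }y\ge x,\ \Psi_i(x)\ge c_\tau .
\]
\end{assumption}
For finitely many fixed laws, the display is equivalent to regular variation of the $\Psi_i$, by Potter's bounds \cite[Proposition B.1.9]{dHF}. These are the two tail classes of \cite{Deo}.

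Let $u_i$ and $u_i'$ be the $\lceil n^{1/2}\rceil$th and $\lceil n^{3/4}\rceil$th largest entries of column $i$. Put $(\psi,\psi')=(n^{1/2},n^{1/4})$ for a heavy-tailed factor, and $(\psi,\psi')=(\frac12\log n,\frac14\log n)$ otherwise. For a margin $\delta\in(0,1)$, define
\[
\hat\gamma_i=\frac{\log(\psi/\psi')}{\log(u_i/u_i')},\qquad\Psi_i^\pm(y)=(1\pm\delta)\,\psi\,(y/u_i)^{\hat\gamma_i\pm\delta}.
\]
Let $\Lambda_i^\pm=\log\Psi_i^\pm$ for a heavy-tailed factor, and $\Lambda_i^\pm=\Psi_i^\pm$ otherwise. This is the tail extrapolation of \cite{Deo}, widened by $\delta$. Set
\begin{equation}\label{eq:K}
K_i(y)=\min\big\{1,\exp\big(\Lambda_i^+(X_i^*)-\Lambda_i^-(y)\big)\big\},\qquad y>X_i^*.
\end{equation}

\begin{theorem}[\textbf{Unknown tail indices}]\label{thm:data}
Let Assumption~\ref{as:rv} hold with $d\le n^c$, and fix $q\ge1$ and $\zeta\in(0,1)$. Take $k=\lceil2\log n\rceil$, $\alpha=1/\log n$ and the weights \eqref{eq:K}, with any fixed $\delta\le\delta_0(c,q,\zeta,\gamma_-)$. Then, with probability tending to one uniformly in $L$,
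\[
\bar F(t)\le U(t)\le n^{\zeta}\max\{\bar F(t),n^{-q}\}\qquad\text{for all }t .
\]
If all factors are heavy-tailed, then also $U(t)\le n^\zeta\bar F(t)^{1-\zeta}$ for all $t$.
\end{theorem}
In terms of quantiles,
\[
v_{1-\beta}(Q)\le v_{1-\beta}(\mathcal P)\le v_{1-\beta n^{-\zeta}}(Q)\qquad\text{for all }\beta\ge n^{\zeta-q}.
\]
If the law of $L$ is fixed and is heavy-tailed (respectively, of Weibull type), this gives weak (respectively, strong) rate preservation of VaR in the sense of \cite{Deo} at polynomial levels, up to an error $O(\zeta)$. For heavy-tailed factors, the last assertion controls all the quantiles that enter \eqref{eq:rho}. The theorem covers both examples of Proposition~\ref{prop:fail}.

\section{Optimality without Tail Assumptions}\label{sec:opt}
In this section $K_i\equiv1$, so Theorem~\ref{thm:safe} holds unconditionally. For a nondecreasing $f:\R^d\to[0,1]$, let $f_S$ be its limit as the coordinates in $S$ tend to $+\infty$, and write $f_{t,S}=(f_t)_S$. Then $\hat M(t)=\max_Sr^{-|S|}\hat Qf_{t,S}$. We compare it with
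\[
M(t)=\max_{S\subseteq[d]}\,(2/r)^{|S|}\,Qf_{t,S}.
\]
Let $\varrho$ be a tail probability or one of the functionals \eqref{eq:rho}. A statistic $U'$, possibly randomized, is a \emph{valid bound} for $\varrho$ if, under every product law $P$, it is at least $\varrho(P)$ with probability at least $1-\alpha$.

\begin{theorem}[\textbf{Optimality at every law}]\label{thm:opt}
Suppose that \eqref{eq:par} holds and $2^k\ge2d$. Let $\beta\in(0,1/e]$ and $\Delta=\Gamma^4\beta^{-5/k}$. For every $Q$ and $L$ there is a law $Q^\sharp$ on $(-\infty,\infty]$ with the following properties.
\begin{enumerate}
\item[(i)] With probability at least $1-\alpha$, for all $t$,
\[
U(t)\le\Gamma^3M(t)^{1-5/k}\le\Delta\max\{Q^\sharp(Z>t),\beta\}.
\]
\item[(ii)] Let $U'$ be a valid bound for $\varrho$ that uses $n'\le n/(800k^3\log^2(1/\beta))$ observations of each factor. Then, under $Q$, $U'\ge\varrho(Q^\sharp)$ with probability at least $1-2\alpha$.
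\end{enumerate}
\end{theorem}
A value of $k$ of order $\varepsilon^{-1}\log(nd/(\alpha\beta\varepsilon))$ gives $\Delta\le1+\varepsilon$. For a tail probability we then obtain
\[
U(t)\le(1+\varepsilon)\max\{U',\beta\}
\]
with probability at least $1-3\alpha$, even if $U'$ was designed for this particular $Q$. Similarly, (i) gives $v_{1-\Delta s}(\mathcal P)\le v_{1-s}(Q^\sharp)$ for $\beta\le s<1/\Delta$. If $0\le L\le1$, integration gives
\[
\rho_{1-\Delta s}(\mathcal P)\le\rho_{1-s}(Q^\sharp)+\int_0^{\beta/s}w .
\]
Thus the inflation of $\mathcal P$ is essentially forced on every valid procedure.

\begin{corollary}[\textbf{Sample size for certification}]\label{cor:n}
Let $\alpha=1/8$, $\beta\le1/e$ and $\bar F(t)\le\beta/2$. Let $n^*$ be the least $n$ for which some valid bound for $\bar F(t)$ is at most $\beta$ with $Q$-probability at least $1/2$. Put
\[
R=\max\Big\{1,\ \max_{S\ne\emptyset}\big(Qf_{t,S}/\beta\big)^{1/|S|}\Big\}.
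\]
Then, for a universal constant $C$,
\[
\frac{R\log R}{2\log(1/\beta)}\le n^*\le C\,R\log^2(d/\beta).
\]
\end{corollary}

\begin{example}[\textbf{Application: when is EVT needed?}]
Suppose one factor alone can force $L>t$, as for the norms of network losses in \cite{Deo}. Then $R=1/\beta$, and certification far beyond the sample is impossible without a tail assumption.

Suppose instead that exposures are capped, so that the system fails exactly when at least $j$ of $d\ge2j$ identically distributed factors exceed a threshold. Let $\mu$ be the expected number of exceedances, and fix $j$. As $\mu\to0$, $Qf_{t,S}$ is of order $\mu^{j-|S|}$ for $|S|\le j$. With $\beta=2\bar F(t)$, the index $R$ is therefore of order $\beta^{-1/j}$. Up to logarithms, $\beta^{-1/j}$ observations are necessary and sufficient, however heavy the tails are. Counting observed system failures would require order $1/\beta$ observations.
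\end{example}

\begin{remark}[\textbf{Scope}]
The results are statistical. The constants are large and have not been optimized, and evaluating \eqref{eq:U} at level $n^{-q}$ may involve $d^{O(q)}$ sets $S$. We make no optimality claim for weights that are neither trivial nor accurate.
\end{remark}

\appendix
\section{Proofs of Main Results}
\subsection{Proofs from Section~\ref{sec:diag}}\mbox{}

\noindent\textbf{Proof of Proposition~\ref{prop:fail}:} \textbf{(i)} Couple the two models so that factors $2,\dots,d$ agree. In one observation, their maximum is at most $n^{3/4}$ with probability $(1-n^{-3})^{n^4}\le e^{-n}$. In either model, the first factor exceeds $n^{3/4}$ with probability at most $n^{-3/2}$. The two samples of losses therefore differ with probability at most $n(e^{-n}+2n^{-3/2})\to0$. For $t/n\to\infty$, the two tails are asymptotic to $n^4t^{-4}$ and $t^{-2}+n^4t^{-4}$, which gives the quantiles.

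\noindent\textbf{(ii)} Hoeffding's inequality gives $\bar F(t)\le n^{-2q}$. Let $\gamma=1-1/(10\sqrt n)$. The relative entropy of $\mathrm{Par}(1)$ with respect to $\mathrm{Par}(\gamma)$ is $\gamma-1-\log\gamma\le1/(100n)$. By Pinsker's inequality, the two laws of a column are within $0.1$ in total variation. Under $Q$, the independent events $\{\mathrm{Par}(\gamma)\in\mathcal P_i\}$ thus have probability at least $0.8$ each.

With probability at least $0.9-o(1)$, half of these events occur and every $\mathcal P_i$ contains $\mathrm{Par}(1)$. The set then contains a law under which $L$ has mean at least $d/2+c'n^{3/2}$, for a constant $c'>0$, and variance at most $n^2/4$. Chebyshev's inequality finishes the proof.\qed

\subsection{Proofs from Section~\ref{sec:design}}
Write $X_{ij}=T_i(V_{ij})$, where the $V_{ij}$ are independent and uniform on $(0,1)$, and $T_i(v)=\inf\{x:\bar F_i(x)\le v\}$. The map $T_i$ is nonincreasing, and
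\begin{equation}\label{eq:quant}
Q_i(T_i(v),\infty)\le v\le Q_i[T_i(v),\infty),\qquad v<Q_i[y,\infty)\ \Longrightarrow\ T_i(v)\ge y .
\end{equation}
Let $m_i=\min_jV_{ij}$, so that $X_i^*=T_i(m_i)$. Let $\hat P$ be the product of the empirical laws of the columns of $V$. Put $T=(T_1,\dots,T_d)$ and $g_t=f_t\circ T$. Norms of functions on $(0,1)^d$ refer to Lebesgue measure, and $p=1-1/k$ throughout. The next three results are proved in Appendix~\ref{app:tech}.

\begin{proposition}[\textbf{Negative moments}]\label{prop:rev}
For a bounded, nonincreasing Borel function $g\ge0$ on $(0,1)^d$, let
\[
M^\circ(g)=\max_{S\subseteq[d]}\ \sup_{0<v_i\le m_i,\ i\in S}\ \Big(\prod_{i\in S}\frac{v_i}{rm_i}\Big)\hat P_{-S}\,g(v,\cdot).
\]
Under \eqref{eq:par}, $\E\,M^\circ(g)^{-k}\le\|g\|_p^{-k}$.
\end{proposition}

\begin{proposition}[\textbf{Moving the extreme observations}]\label{prop:enc}
Let $g:(0,1)^d\to[0,1]$ be Borel, let $n\ge100$, and write $A(V)=\hat Pg$. For $a\in\{0,1,2,\dots\}^d$, let $V^a$ be the array obtained by multiplying the smallest entry of each column $i$ by $2^{-a_i}$. Put $\omega(j)=2^{-j}(1+j)^{-2}$ and
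\[
N(g)=\sup_a\ A(V^a)\prod_{i}\omega(a_i).
\]
Then $\E\,N(g)\le\|g\|_1^{\,1-2/\log(n/8)}$.
\end{proposition}

\begin{lemma}\label{lem:chain}
Let $\hat\phi,\phi:\R\to[0,1]$ be nonincreasing, with $\hat\phi$ random and $\phi$ deterministic and right-continuous, and let $\phi(-\infty)=1$. Suppose $\E\hat\phi(t)^l\le C\phi(t)^{l(1-\tau)}$ for all $t$, where $l,C\ge1$ and $0<\tau<1/2$. Then, with probability at least $1-\alpha$,
\[
\hat\phi(t)\le\big(eC/(\alpha\tau)\big)^{1/l}\phi(t)^{1-2\tau}\qquad\text{for all }t .
\]
\end{lemma}

\noindent\textbf{Proof of Theorem~\ref{thm:safe}:} Suppose the weights are safe. Let $v\le m_i$ and $y=T_i(v)$. If $y=X_i^*$, then $K_i(y)=1$. If $y>X_i^*$, then \eqref{eq:quant} gives
\[
K_i(y)\,m_i\ge K_i(y)\,Q_i(X_i^*,\infty)\ge Q_i[y,\infty)\ge v .
\]
In both cases $K_i(y)\ge v/m_i$. Hence $\hat M(t)\ge M^\circ(g_t)$ for all $t$.

Put $\pi_j=e^{-j/k}$. For $j\ge1$, let $t_j=v_{1-\pi_j}(Q)$ and $h_j=\mathbf 1\{L\circ T\ge t_j\}$. Then $\|h_j\|_1\ge\pi_j$. Since $k/p\le k+2$, we have $\|h_j\|_p^{-k}\le\pi_j^{-k-2}$. By Proposition~\ref{prop:rev} and Markov's inequality, the bound
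\begin{equation}\label{eq:grid}
M^\circ(h_j)^k\ge(\alpha/k)\,\pi_j^{k+3}
\end{equation}
fails with probability at most $\alpha\pi_j/k$. These probabilities sum to at most $\alpha$.

Suppose \eqref{eq:grid} holds for all $j$, and let $\bar F(t)>0$. Choose $j\ge1$ with $\pi_j<\bar F(t)\le\pi_{j-1}$. Then $t<t_j$, so $g_t\ge h_j$. As $\hat M(t)\le1$,
\[
\bar F(t)\le e^{1/k}\pi_j\le e^{1/k}\big((k/\alpha)\hat M(t)^k\big)^{1/(k+3)}\le\Gamma\hat M(t)^{1-3/k}.
\]
Thus the true loss law belongs to $\mathcal P$.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:rate}:} We first show that accuracy implies
\begin{equation}\label{eq:MN}
\hat M(t)\le\max\{\beta_*,N(g_t)^{1-4\varepsilon}\}.
\end{equation}
Take a pair $(S,y)$ whose term $B$ in \eqref{eq:U} exceeds $\beta_*$. Then $K_i(y_i)>\beta_*$ for all $i\in S$. Set $a_i=0$ if $i\notin S$ or $y_i\le X_i^*$. For the remaining $i$, accuracy forces $Q_i[y_i,\infty)>0$, and \eqref{eq:quant} gives
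\[
Q_i[y_i,\infty)\le m_i\le Q_i[X_i^*,\infty).
\]
Let $a_i\ge1$ be the least integer with $2^{-a_i}m_i<Q_i[y_i,\infty)$. The ratio in Definition~\ref{def:K} is then at most $2^{1-a_i}$. So for every $i\in S$,
\[
T_i(2^{-a_i}m_i)\ge y_i,\qquad K_i(y_i)/r\le2\,n^{-(1-2\varepsilon)}\,2^{-(1-\varepsilon)a_i}.
\]
The first relation and monotonicity give $A(V^a)\ge n^{-|S|}\hat Q_{-S}f_t(y,\cdot)$. Since $(1-2\varepsilon)(1+4\varepsilon)\ge1+\varepsilon$, the second gives
\[
(K_i(y_i)/r)^{1+4\varepsilon}\le4\,(n2^{a_i})^{-1-\varepsilon}\le\omega(a_i)/n,
\]
provided that $n^\varepsilon\ge4\sup_j(1+j)^22^{-\varepsilon j}$. Multiplying these bounds yields $B^{1+4\varepsilon}\le N(g_t)\le1$, which proves \eqref{eq:MN}.

For $n\ge n_0(\varepsilon)$, Proposition~\ref{prop:enc} gives $\E N(g_t)\le\bar F(t)^{1-\varepsilon}$. By Lemma~\ref{lem:chain} with $l=C=1$, with probability at least $1-\alpha$ we have $N(g_t)\le\frac{3}{\alpha\varepsilon}\bar F(t)^{1-2\varepsilon}$ for all $t$. With \eqref{eq:MN}, this gives
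\[
\hat M(t)\le\frac3{\alpha\varepsilon}\max\{\bar F(t),\beta_*\}^{1-6\varepsilon}.
\]
Finally $U\le\Gamma\hat M^{1-\varepsilon}$, because $3/k\le\varepsilon$ for $n\ge n_0(\varepsilon)$.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:data}:} By the binomial Chernoff bound and a union bound over $d\le n^c$ columns, with probability tending to one we have, for all $i$,
\[
|n^{1/2}\bar F_i(u_i)-1|\le\frac1{\log n},\qquad|n^{1/4}\bar F_i(u_i')-1|\le\frac1{\log n},\qquad\Lambda_i(X_i^*)\le(c+2)\log n .
\]
We work on this event, which does not involve $L$.

\noindent\textbf{Step 1: safety.} Uniformly in $i$, $\Psi_i(u_i)\sim\psi$ and $\Psi_i(u_i')\sim\psi'\to\infty$. Taking logarithms in Assumption~\ref{as:rv} gives
\[
\log(\psi/\psi')+o(1)=(\gamma_i+o(1))\log(u_i/u_i').
\]
As $\psi/\psi'\ge2$, it follows that $\max_i|\hat\gamma_i-\gamma_i|\to0$. Apply Assumption~\ref{as:rv} again, with $x=u_i$ and $\tau=\delta/2$. For large $n$ we obtain $\Psi_i^-\le\Psi_i\le\Psi_i^+$ on $[u_i,\infty)$. Hence the weights are safe.

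\noindent\textbf{Step 2: accuracy.} Let $\delta\le\min\{1/2,\gamma_-/4\}$. For large $n$ and $y\ge u_i$, the bound $\Psi_i\ge\Psi_i^-$ gives $y/u_i\le(2\Psi_i(y)/\psi)^{2/\gamma_-}$. Moreover $\Psi_i^+(y)/\Psi_i^-(y)=\frac{1+\delta}{1-\delta}(y/u_i)^{2\delta}$. Together these give
\[
\Lambda_i^+(y)-\Lambda_i^-(y)\le C\delta\,\Lambda_i(y),\qquad C=C(c,q,\gamma_-).
\]
For a heavy-tailed factor this holds for all $y\ge u_i$. For a Weibull-type factor it holds when $\Lambda_i(y)\le(c+q+3)\log n$, since $y/u_i$ is then bounded. In these ranges, for $y>X_i^*$,
\[
\log K_i(y)\le-(1-C\delta)\big(\Lambda_i(y)-\Lambda_i(X_i^*)\big)+2C\delta(c+2)\log n .
\]
Put $\varepsilon=\zeta/(8q)$. For small $\delta$, the last display gives the accuracy inequality with $\beta_*=0$. Its right side is also at most $-q\log n$ when $\Lambda_i(y)=(c+q+3)\log n$, and $K_i$ is nonincreasing. The weights are therefore $(\varepsilon,n^{-q})$-accurate, and $(\varepsilon,0)$-accurate if all factors are heavy-tailed.

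For large $n$ we have $r\ge n^{1-\varepsilon}$ and $3\Gamma/(\alpha\varepsilon)\le n^{q\varepsilon}$. Theorems~\ref{thm:safe} and \ref{thm:rate} now give both claims.\qed

\subsection{Proofs from Section~\ref{sec:opt}}
We use one more inequality, also proved in Appendix~\ref{app:tech}. Let $p'=1+1/k$.

\begin{proposition}[\textbf{Positive moments}]\label{prop:fwd}
Under \eqref{eq:par}, every nondecreasing Borel $f:\R^d\to[0,1]$ satisfies
\[
\E(\hat Qf)^k\le\sum_{S\subseteq[d]}r^{-k|S|}\,\|f_S\|_{L^{p'}(Q)}^k .
\]
\end{proposition}

We also record the contamination argument. Given $S$, $\eta\in(0,1)$ and $y\in\R$, replace $\xi_i$ by $\max(\xi_i,y)$ with probability $\eta$, independently for $i\in S$. Call the resulting vector $\xi^y$ and its product law $P^y$. By monotonicity,
\begin{equation}\label{eq:cont}
\lim_{y\to\infty}P^yf_t\ge\eta^{|S'|}Qf_{t,S'}\qquad\text{for all }S'\subseteq S .
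\end{equation}
The law of $n'$ observations under $P^y$ is at least $(1-\eta)^{n'|S|}$ times their law under $Q$. Consequently, for every valid bound $U'$,
\begin{equation}\label{eq:lecam}
n'|S|\eta\le\tfrac12\quad\Longrightarrow\quad U'<\varrho(P^y)\text{ has $Q$-probability at most }2\alpha .
\end{equation}

\noindent\textbf{Proof of Theorem~\ref{thm:opt}:}

\noindent\textbf{Step 1: comparison with $M$.} Bound the maximum in $\hat M(t)^k$ by a sum, and apply Proposition~\ref{prop:fwd} to each $f_{t,S}$ as a function of the coordinates outside $S$. A set $D$ splits into two disjoint parts in $2^{|D|}$ ways, so
\[
\E\hat M(t)^k\le\sum_{D\subseteq[d]}2^{|D|}r^{-k|D|}(Qf_{t,D})^{k/p'}\le(1+2^{1-k})^dM(t)^{k/p'}\le e\,M(t)^{k-1}.
\]
The second inequality uses $(2/r)^{|D|}(Qf_{t,D})^{1/p'}\le M(t)^{1/p'}$. The function $M$ is right-continuous, being a supremum of nonincreasing right-continuous functions. Lemma~\ref{lem:chain}, with $l=k$, $\tau=1/k$ and $C=e$, shows that $\hat M\le\Gamma^2M^{1-2/k}$ everywhere with probability at least $1-\alpha$. Then $U\le\Gamma^3M^{1-5/k}$.

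\noindent\textbf{Step 2: the law $Q^\sharp$.} Let $\ell=\log(1/\beta)\ge1$, $J=\lfloor k\ell\rfloor+1$ and $\pi_j=e^{-j/k}$. For $1\le j\le J$, the set $\{t:M(t)>\pi_j\}$ is the union over $S$ of the sets $\{t:(2/r)^{|S|}Qf_{t,S}>\pi_j\}$. These are finitely many nested sets, so the union equals one of them, say that of $S_j$. As $r\ge4$, we have $|S_j|\le J/(k\log2)$. Since $k\ge25$, the union $S^\sharp=\bigcup_jS_j$ has at most $2k\ell^2$ elements.

Contaminate $S^\sharp$ with $\eta=2/r$, using the same coin tosses for all $y$. Let $Q^\sharp$ be the law of the increasing limit of $L(\xi^y)$ as $y\to\infty$. If $M(t)\ge\beta$, choose $j\le J$ with $\pi_j<M(t)\le\pi_{j-1}$. By \eqref{eq:cont} with $S'=S_j$,
\[
Q^\sharp(Z>t)\ge\pi_j\ge e^{-1/k}M(t).
\]
Hence, for all $t$,
\[
\Gamma^3M(t)^{1-5/k}\le\Gamma^3\beta^{-5/k}\max\{M(t),\beta\}\le\Delta\max\{Q^\sharp(Z>t),\beta\},
\]
which completes (i).

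\noindent\textbf{Step 3: the lower bound.} The condition on $n'$ reads $n'\le r/(8k\ell^2)$, so $n'|S^\sharp|\eta\le1/2$. Thus \eqref{eq:lecam} applies for every $y$. As $y\to\infty$, the tail probabilities and quantiles of $L(\xi^y)$ increase to those of $Q^\sharp$. By monotone convergence, so does every tail-weighted risk. Letting $y\to\infty$ proves (ii).\qed

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:n}:} \textbf{Upper bound.} Take $k=\lceil C_1\log(d/\beta)\rceil$ and $n=\lceil400k^2R\rceil$. Since $R\le1/\beta$, a large universal $C_1$ ensures \eqref{eq:par}, $2^k\ge2d$ and $\Gamma^3(\beta/2)^{-5/k}\le2$. As $r\ge4R$, we have $M(t)\le\beta/2$. So $U(t)\le\beta$ with probability at least $7/8$ by Theorem~\ref{thm:opt}(i), and $U(t)$ is valid by Theorem~\ref{thm:safe}.

\noindent\textbf{Lower bound.} We may assume $R>1$. A set $S$ attaining $R$ has $|S|\le\log(1/\beta)/\log R$. Suppose $n<R/(2|S|)$, and choose $\eta>1/R$ with $n|S|\eta\le1/2$. By \eqref{eq:cont}, $P^yf_t>\beta$ for large $y$. By \eqref{eq:lecam}, a valid bound is then at most $\beta$ with $Q$-probability at most $1/4$. Hence $n^*\ge R/(2|S|)$.\qed

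\section{Proofs of Technical Lemmas}\label{app:tech}
For $b\ge1$, $x\in[0,b]$ and $\kappa\in(0,2]\setminus\{1\}$,
\begin{equation}\label{eq:conv}
\frac{x^\kappa-1-\kappa(x-1)}{\kappa(\kappa-1)}=\int_1^x(x-s)s^{\kappa-2}\,ds\ge\frac{(x-1)^2}{2b}.
\end{equation}
For $x\le1$ this follows from $s^{\kappa-2}\ge1$. For $x\ge1$, the bound $s^{\kappa-2}\ge s^{-2}$ shows that the integral is at least $x-1-\log x=\int_1^x\frac{s-1}{s}\,ds$, and $s\le b$ there.

\begin{lemma}\label{lem:bdd}
Let $Y_1,\dots,Y_n$ be i.i.d.\ in $[0,b]$ with mean $1$ and average $\bar Y$. If $k\ge2$ and $n\ge34k^2b$, then
\[
\E\max\{\bar Y,e^{-k}\}^{-k}\le\|Y_1\|_p^{-k}.
\]
\end{lemma}
\noindent\textbf{Proof:} Note that $b\ge1$ and $\sigma^2:=\operatorname{Var}Y_1\le b$. Put $z=1-\bar Y\le1$.

\noindent\textbf{Step 1: a pointwise bound.} We claim that
\begin{equation}\label{eq:pt}
\max\{1-z,e^{-k}\}^{-k}\le kz+k^2z^2+\exp(4k^2z_+^2).
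\end{equation}
For $z\le0$ this follows from Taylor's formula. For $z\in[0,1]$, we first have
\[
-\log\max\{1-z,e^{-k}\}\le z+kz^2 .
\]
Indeed, this holds at $z_0=1-e^{-k}$ because $(2k+1)e^{-k}\le1$, and hence holds for $z\ge z_0$. It holds for $z\le z_0$ because $(-\log(1-z)-z)/z^2$ is increasing. With $x=kz$, it remains to check that $e^{x+x^2}\le x+x^2+e^{4x^2}$. This is clear for $x\ge1$. For $x\le1$, apply $e^s\le s+e^{s^2}$ with $s=x+x^2\le2x$.

\noindent\textbf{Step 2: taking expectations.} Since $1-Y_1\le1$ has mean zero, for $s\ge0$ we have
\[
\E e^{s(1-Y_1)}\le1+\sigma^2(e^s-1-s)\le1+\sigma^2(e^{s^2}-1).
\]
The $n$th power of the right side is convex in $\sigma^2\in[0,b]$, and $1+b(e^{s^2}-1)\le e^{bs^2}$ by Bernoulli's inequality. Taking $s=\theta/n$ gives
\[
\E e^{\theta z}\le1+\frac{\sigma^2}{b}\big(e^{b\theta^2/n}-1\big),\qquad\theta\ge0 .
\]
Since $\cosh(x_+)\le e^x-x$ for all real $x$, and $\E z=0$, the same bound holds for $\E\cosh(\theta z_+)$. Put $\theta=\sqrt8\,k|G|$ with $G$ an independent standard normal variable, and average over $G$:
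\[
\E\exp(4k^2z_+^2)\le1+\frac{\sigma^2}{b}\big((1-16k^2b/n)^{-1/2}-1\big)\le1+\frac{16k^2\sigma^2}{n}.
\]
Here we used $(1-x)^{-1/2}\le1+x$ on $[0,1/2]$. By \eqref{eq:pt}, the expectation in the lemma is at most $1+17k^2\sigma^2/n\le1+\sigma^2/(2b)$.

On the other hand, \eqref{eq:conv} with $\kappa=p$ gives $\E Y_1^p\le1-p\sigma^2/(2kb)$. Hence $\|Y_1\|_p^{-k}\ge\exp(\sigma^2/(2b))$.\qed

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:rev}:}

\noindent\textbf{Step 1: one factor.} Let $d=1$, $m=m_1$ and $W=M^\circ(g)$. We may assume $\|g\|_p=1$, and we set $g(1)=0$. For $x\in(0,1]$ define
\[
h(x)=x^{-1}\sup_{v\le x}v\,g(v),\qquad\text{so that}\qquad W=\max\{\hat Pg,\ h(m)/r\}.
\]
Clearly $g\le h$, and $xh(x)$ is nondecreasing. For $x<x'$ we have $x'h(x')\le\max\{xh(x),x'g(x)\}\le x'h(x)$, so $h$ is nonincreasing. These two monotonicity properties make $h$ continuous. Integrating $g(v)^p\le(h(1)/v)^p$ gives $1\le k\,h(1)^p$, whence
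\begin{equation}\label{eq:floor}
W\ge h(1)/r\ge1/(rk^2)=100/n .
\end{equation}

\noindent\emph{Case 1: $h(k/n)\ge2r$.} Then $W\ge2\min\{1,k/(nm)\}$. Since $\E m^k\le k!/n^k$, we get
\[
\E W^{-k}\le2^{-k}(1+k!/k^k)\le1 .
\]

\noindent\emph{Case 2: $h(k/n)<2r$.} Let $u=\inf\{x:h(x)\le2r\}\in[0,k/n]$. On $(u,1)$ we have $g\le2r$. If $u>0$, then $h(u)=2r$, so on $(0,u]$ we have $h\ge2r$ and $g(v)\le2ru/v$. In either case,
\[
\int_0^ug^p\le(2r)^pku\le\frac{nu}{50k}\le\frac1{50}.
\]
Given $m>u$, the observations are i.i.d.\ uniform on $(u,1)$. Let $\mu$ and $\nu$ be the mean and the $L^p$ norm of $g$ under that law. Then
\[
2r\ge\mu\ge\nu\ge\Big(1-\frac{nu}{50k}\Big)^2\ge0.96 .
\]
So $g/\mu\le b:=2.5r$ on $(u,1)$, and $34k^2b\le n$. Also $W/\mu\ge n^{-2}\ge e^{-k}$, by \eqref{eq:floor} and \eqref{eq:par}. Lemma~\ref{lem:bdd}, applied to $g/\mu$, gives
\[
\E[W^{-k}\mid m>u]\le\nu^{-k}\le e^{nu/2}\le\vartheta^{-1/2},
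\]
where $\vartheta=(1-u)^n$ is the probability that $m>u$. On $\{m\le u\}$ we have $W\ge2$. Therefore
\[
\E W^{-k}\le\frac{1-\vartheta}2+\sqrt\vartheta=1-\frac{(1-\sqrt\vartheta)^2}{2}\le1 .
\]

\noindent\textbf{Step 2: induction on $d$.} The function $G(v)=\|g(v,\cdot)\|_p$ of the first coordinate is nonincreasing, and $\|G\|_p=\|g\|_p$. Fix the first column. Let $\lambda$ be either its empirical law or one of the measures $(v/(rm_1))\delta_v$ with $v\le m_1$. Integrating out the first coordinate gives a nonincreasing function $\lambda g$ of $d-1$ variables, and $M^\circ(g)\ge M^\circ(\lambda g)$.

As $p<1$, the reverse Minkowski inequality gives $\|\lambda g\|_p\ge\lambda G$. By the induction hypothesis,
\[
\E[M^\circ(g)^{-k}\mid\text{first column}]\le\inf_\lambda(\lambda G)^{-k}=M^\circ(G)^{-k}.
\]
Take expectations and apply Step 1 to $G$.\qed

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:enc}:} We discard the null set of arrays with ties. The quantity $A(V)$ is the average of $g$ over the $n^d$ tuples that take one entry from each column. Call column $i$ \emph{pivotal} if $A(V)>0$ and the tuples using its smallest entry contribute at least $7/8$ of $A(V)$. Let $H(V)$ be the set of pivotal columns.

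\noindent\textbf{Step 1: moved entries are pivotal.} If $N(g)>0$, the supremum is attained at some $a$, because $\omega(j)\to0$. Suppose $a_i\ge1$, and let $a'$ be $a$ with $a_i$ reset to $0$. By maximality,
\[
A(V^{a'})\le\omega(a_i)A(V^a)\le A(V^a)/8 .
\]
The tuples avoiding the smallest entry of column $i$ are the same in both arrays, so they contribute at most $A(V^a)/8$. Thus $\operatorname{supp}a\subseteq H(V^a)$.

\noindent\textbf{Step 2: change of variables.} For fixed $a$, the map $V\mapsto V^a$ preserves the position of each column minimum. It is therefore injective and piecewise linear, with Jacobian $\prod_i2^{-a_i}$. So $\E\Phi(V^a)\le\prod_i2^{a_i}\cdot\E\Phi(V)$ for every Borel $\Phi\ge0$. With Step 1,
\begin{align*}
\E N(g)&\le\sum_a\prod_i\omega(a_i)\ \E\big[A(V^a)\mathbf 1\{\operatorname{supp}a\subseteq H(V^a)\}\big]\\
&\le\E\Big[A(V)\sum_{a:\ \operatorname{supp}a\subseteq H(V)}\ \prod_i(1+a_i)^{-2}\Big]\le\E\big[A(V)\,2^{|H(V)|}\big].
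\end{align*}

\noindent\textbf{Step 3: few columns are pivotal.} Suppose $s=|H(V)|\ge1$. Draw a tuple with probability proportional to $g$. On average, it misses the smallest entry in at most $s/8$ pivotal columns. By Markov's inequality, with probability at least $3/4$ it uses the smallest entry in at least $s/2$ of them.

A uniformly drawn tuple has this property with probability at most $2^sn^{-s/2}$. As $g\le1$, it follows that
\[
A(V)\le\tfrac43(4/n)^{s/2}\le(8/n)^{s/2}.
\]
Hence $A(V)2^{|H(V)|}\le A(V)^{1-2/\log(n/8)}$, and this is also true when $H(V)=\emptyset$. The exponent lies in $(0,1)$ and $\E A(V)=\|g\|_1$, so Jensen's inequality completes the proof.\qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:chain}:} Let $\pi_j=e^{-j/l}$. For $j\ge1$ let $t_j=\min\{t:\phi(t)\le\pi_j\}$, omitting those $j$ for which the set is empty. By Markov's inequality, the bound
\[
\hat\phi(t_j)^l\le\frac{C}{\alpha\tau}\,\pi_j^{l(1-2\tau)}
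\]
fails with probability at most $\alpha\tau e^{-j\tau}$. These probabilities sum to at most $\alpha$. Suppose all the bounds hold. If $\pi_{j+1}<\phi(t)\le\pi_j$ with $j\ge1$, then $t\ge t_j$ and $\pi_j^l\le e\phi(t)^l$, which gives the claim. If $\phi(t)>\pi_1$, the claimed bound is at least $1$. If $\phi(t)=0$, then $t\ge t_j$ for all $j$, so $\hat\phi(t)=0$.\qed

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:fwd}:}

\noindent\textbf{Step 1: one factor.} For $d=1$ and a bounded $g\ge0$ with $s=\sup g$, we show that
\begin{equation}\label{eq:one}
\E(\hat Qg)^k\le\max\{\|g\|_{L^{p'}(Q)},\,s/r\}^k .
\end{equation}
We may assume $Qg=1$. Suppose first that $s>2r$. Expand $(\sum_jg(X_{1j}))^k$ over sequences of $k$ indices. A new index contributes $1$ to the expectation and can be chosen in at most $n$ ways. A repeated index contributes at most $s$ and can be chosen in at most $k$ ways. Hence $\E(\hat Qg)^k\le(1+ks/n)^k\le(s/r)^k$.

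Now suppose $s\le b:=2r$, and let $\sigma^2\le b$ be the variance of $g$. Using $y^k\le e^{k(y-1)}$ for $y\ge0$, and $e^x\le1+x+x^2$ for $x\le1$, we get $\E(\hat Qg)^k\le\exp(k^2\sigma^2/n)$. By \eqref{eq:conv}, $Qg^{p'}\ge1+p'\sigma^2/(2kb)$. Since $\log(1+x)\ge x/2$ on $[0,1]$, this gives $\|g\|_{L^{p'}(Q)}^k\ge\exp(\sigma^2/(4b))$. As $n\ge4bk^2$, \eqref{eq:one} follows.

\noindent\textbf{Step 2: induction on $d$.} Condition on the first $d-1$ columns, and apply \eqref{eq:one} to $g(x_d)=\hat Q_{-\{d\}}f(\cdot,x_d)$. By monotonicity, $\sup g=\hat Q_{-\{d\}}f_{\{d\}}$. By Minkowski's inequality, $\|g\|_{L^{p'}(Q_d)}\le\hat Q_{-\{d\}}G$, where $G(x)=\|f(x,\cdot)\|_{L^{p'}(Q_d)}$. Therefore
\[
\E(\hat Qf)^k\le\E(\hat Q_{-\{d\}}G)^k+r^{-k}\,\E(\hat Q_{-\{d\}}f_{\{d\}})^k .
\]
Both $G$ and $f_{\{d\}}$ are nondecreasing $[0,1]$-valued functions of $d-1$ variables. By monotone convergence, $G_S$ and $f_S$ have the same $L^{p'}$ norm for $S\subseteq[d-1]$. The induction hypothesis bounds the first term by the part of the claimed sum with $d\notin S$, and the second by the part with $d\in S$.\qed

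\end{document}
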